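# One Potential Suffices: A Short Proof of the Finite-Sample Bound for Neural IC-$Q$

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Zhou, Chen and Yan bound the last-iterate error of IC-$Q$, a neural $Q$-learning algorithm for agents that hand off control through a shared artifact. Their theorem concerns pre-configured agents and an ergodic behavior chain, under linearization and feature-covariance conditions on the network. We give a short, self-contained proof with the same step sizes, rate and numerical coefficients. The Lipschitz constant in the interface term is taken on the discounted continuation value.

The proof tracks one quantity: the squared distance to the parameters in the trust region that represent the target function. This quantity obeys a scalar inequality, which we sum up to a fixed time and use as a barrier afterwards. The argument covers singular feature covariances and stationary points on the boundary of the trust region. In the singular case one constant depends polylogarithmically on the mixing time, and an example shows that the constants cannot all be independent of it.

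## 1 Introduction

In a multi-agent pipeline, one agent works on an artifact and then chooses who receives it next. Li et al. [1] model this as an *interface-constrained semi-Markov decision process* (IC-SMDP) and learn the handoff policy with IC-$Q$. Their main theorem splits the error after $T$ handoffs into an interface gap, a neural approximation error and a residual of order $t_{\rm mix}\log T/T$.

The proof they outline combines a strong-monotonicity lemma for the mean update, bounds on the sampled update, a mixing argument and a comparison of Bellman fixed points. The hypotheses contain one more difficulty, because the feature covariance may be singular. The network can then drift in directions that its linearization does not see, and projection onto the trust region turns this drift into error in the values. We choose a potential that handles the drift and the convergence together.

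**What existing arguments provide.** We draw on four bodies of work.

- *Markovian noise.* Bhandari, Russo and Singal [2] compare the current iterate with the iterate one mixing time earlier, and we use their device. Mitra [3] and Chandak [4] give elementary analyses of linear temporal-difference (TD) learning and of contractive stochastic approximation, respectively. The update studied here need not contract in every direction.
- *Neural $Q$-learning.* Linearization at initialization is used in [5, 6], and in [7] for averaged TD iterates under partial observability. Our Cauchy–Schwarz estimate of the mean drift follows [8, 9, 6].
- *Singular features.* The closest analysis is that of Ke, Wen and Zhang [10], from whom we take the split into range and kernel. They compare the iterates with a moving sequence of stationary points in a ball of twice the radius. Xie et al. [11] measure convergence to a solution set for linear TD with dependent features, where the updates have no kernel component.
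- *Approximate information states (AIS).* The interface gap follows from the perturbation argument of Subramanian et al. [12], which we repeat in a few lines.

**Contributions.** We prove Theorem 1 of [1], with its definitions made precise in §§2–4. Three choices keep the proof short.

- *A fixed target set.* The set lies inside the trust region, so projection cannot increase the potential. No enlarged ball or stationarity check for auxiliary points is needed.
- *One scalar function.* Contraction and sampling noise are both handled through a bounded Lipschitz function with nonnegative mean. The random duration needs no separate treatment.
- *One recursion.* It telescopes at early times. At late times it shows that the potential can rise only when it is already small.

We use no lemma from [1]. The only result we quote is a textbook inequality for mixing times.

## 2 Interface-Constrained Semi-Markov Decision Process

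We describe the model at handoff times. Some definitions in [1] are deferred to an appendix that was not available to us. We therefore spell them out, following [6, 10] for the network, and our comparisons refer to the proof outline in [1].

### 2.1 Formal framework

At epoch $k$ the interface state is $m_k\in\mathcal M$. The active agent $i$ has a private state $\ell$ and sees $o_k=\phi_i(m_k,\ell)$, an element of the disjoint union $\mathcal O$ of the agents' observation spaces. We call $m$ and $o$ *compatible* if $o=\phi_i(m,\ell)$ for some $i$ and $\ell$.

The agent picks a successor $c_k\in\mathcal C$. After a duration $\tau_{k+1}\ge1$, with discounted reward $R_k$, the next observation is $o_{k+1}$. Let $\mathcal Z$ be the set of admissible pairs $(o,c)$, and write
$$z_k=(o_k,c_k),\qquad \xi_k=(z_k,R_k,\tau_{k+1},o_{k+1}),\qquad \mathcal H_k=\sigma(\xi_0,\dots,\xi_{k-1},z_k).$$
The discount factor is $\gamma\in[0,1)$.

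### 2.2 Semi-Markov and AIS structure

The latent SMDP has mean reward $R_{\rm lat}(m,c)$ and a kernel $P_{\rm lat}(\cdot\mid m,c)$ on pairs $(m',\tau)$. The AIS-induced SMDP has their counterparts $\widehat R(o,c)$ and $\widehat P(\cdot\mid o,c)$ conditional on the observation.

**Assumption 1 (structure).** The joint process of environment and agents is Markov, and invocations end almost surely. The state $m$ determines the admissible successors, which are also those available at any compatible $o$.

**Assumption 2 (AIS).** For an integral probability metric $d_{\mathcal F}$, all compatible $m,o$ and all admissible $c$,
$$|R_{\rm lat}(m,c)-\widehat R(o,c)|\le\varepsilon_\phi,\qquad d_{\mathcal F}\big(P_{\rm lat}(\cdot\mid m,c),\widehat P(\cdot\mid o,c)\big)\le\delta_\phi .$$

The optimal option values are the bounded solutions of
$$
\begin{aligned}
Q^\star_{\rm lat}(m,c)&=R_{\rm lat}(m,c)+\int\gamma^\tau\max_{c'}Q^\star_{\rm lat}(m',c')\,dP_{\rm lat},\\
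\widehat Q^\star(o,c)&=\widehat R(o,c)+\mathbb E\big[\gamma^\tau\max_{c'}\widehat Q^\star(o',c')\mid o,c\big]
=\widehat R(o,c)+\int\gamma^\tau W\,d\widehat P .
\end{aligned}\tag{1}
$$
Here $W(m',\tau)$ is the conditional mean of $\max_{c'}\widehat Q^\star(o',c')$ given $(o,c,m',\tau)$. It is an average over observations compatible with $m'$, and on null events we use any such average.

Put $\bar\gamma=\sup_{m,c}\int\gamma^\tau dP_{\rm lat}<1$. Since $d_{\mathcal F}$ compares laws of $(m',\tau)$, the Lipschitz constant $L_Q$ must refer to a function of that pair. We take it on the discounted continuation value, normalized by $\bar\gamma$:
$$\Big|\int\gamma^\tau W\,d(P_{\rm lat}-\widehat P)\Big|\le\bar\gamma L_Q\,d_{\mathcal F}(P_{\rm lat},\widehat P).\tag{2}$$
For constant durations, the usual Lipschitz constant of $W$ satisfies (2). Appendix B.2 shows why the discount must be included in general.

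## 3 Decentralized $Q$-Learning under the IC-SMDP

Stack the agents' parameters into a vector $\theta$, and let $Q_\theta:\mathcal Z\to\mathbb R$ be the resulting network. For $q:\mathcal Z\to\mathbb R$ and $\xi=(z,R,\tau,o')$, define the TD error
$$\delta(q,\xi)=q(z)-R-\gamma^\tau\max_{c'}q(o',c').$$
The maximum is the scalar returned by the successor. Since $\gamma^\tau\le1$,
$$|\delta(q,\xi)-\delta(q',\xi)|\le2\|q-q'\|_\infty.\tag{3}$$

Let $B$ be the closed Euclidean ball of radius $\omega$ about $\theta_0$, and let $\Pi$ denote Euclidean projection. With pre-configured agents, IC-$Q$ is the iteration
$$\theta_{k+1}=\Pi_B\big(\theta_k-\eta_k\,\delta(Q_{\theta_k},\xi_k)\nabla Q_{\theta_k}(z_k)\big).\tag{4}$$

## 4 Finite-Sample Convergence

### 4.1 Assumptions

Write $g_0(z)=\nabla Q_{\theta_0}(z)$ and $\overline Q_\theta=Q_{\theta_0}+\langle g_0,\theta-\theta_0\rangle$. We number the conditions as in [1].

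- **A1.** The sets $\mathcal O$ and $\mathcal C$ are finite. Primitive rewards and durations are bounded, so $|R_k|\le R_{\max}$.
- **A2.** The behavior policy induces a fixed Markov chain: given $\mathcal H_k$, the law of $(R_k,\tau_{k+1},z_{k+1})$ depends only on $z_k$. The chain $(z_k)$ is uniformly ergodic, with stationary law $\mu>0$ and total-variation mixing time $t_{\rm mix}(\cdot)$. Its initial law is arbitrary.
- **A3.** On $B$, the quantities $|Q_\theta|$, $\|\nabla Q_\theta\|$ and $\|g_0\|$ are at most $G$.
- **A4.** On $B$, $|Q_\theta-\overline Q_\theta|\le\varepsilon_0$ and $\|\nabla Q_\theta-g_0\|\le\varepsilon_0$.
- **A5.** The least nonzero eigenvalue of $\Sigma_\mu=\mathbb E_\mu[g_0g_0^\top]$ is $\lambda_0$.
- **A6.** For some $\nu\in(0,1)$ and every $u$ in the range of $\Sigma_\mu$,
$$\mathbb E_\mu\big[\gamma^{2\tau}\max_{c'}\langle g_0(o',c'),u\rangle^2\big]\le(1-\nu)^2\,u^\top\Sigma_\mu u .$$

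Here $\mathbb E_\mu$ averages over a transition $\xi$ with $z\sim\mu$. Our A6 is the matrix inequality $\Sigma^{\max}_{\mu,\tau}(u)\preceq(1-\nu)^2\Sigma_\mu$ of [1] evaluated at $u$, with the worst-case successor maximizing $|\langle g_0(o',c'),u\rangle|$.

The local stationary set $\Xi_\omega$ consists of the $\theta^\star\in B$ such that
$$\mathbb E_\mu\big[\delta(\overline Q_{\theta^\star},\xi)\langle g_0(z),\theta-\theta^\star\rangle\big]\ge0\quad\text{for all }\theta\in B.\tag{5}$$
It includes every zero in $B$ of the mean linearized update.

### 4.2 Convergence theorem

Let $\|f\|_\mu^2=\sum_z\mu(z)f(z)^2$. To regard $Q^\star_{\rm lat}$ as a function on $\mathcal Z$, evaluate it at any compatible interface state, or average over such states. Set
$$\alpha_Q=\frac{\varepsilon_\phi+\bar\gamma L_Q\delta_\phi}{1-\bar\gamma},\qquad \rho_T=\frac{(1+t_{\rm mix}(\eta_T))(1+\log(T+1))}{T},\qquad t_*=t_{\rm mix}(1/4).$$

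**Theorem 1** (Li et al. [1, Theorem 1]). *Assume Assumptions 1–2 and A1–A6, with $L_Q$ as in (2). Run (4) with $\eta_k=1/(2\nu\lambda_0(k+1))$. If some $\theta^\star\in\Xi_\omega$ satisfies $\|\overline Q_{\theta^\star}-\widehat Q^\star\|_\infty^2\le\varepsilon_{\rm app}$, then for every $T\ge1$,*
$$\mathbb E\|Q_{\theta_T}-Q^\star_{\rm lat}\|_\mu^2\le2\alpha_Q^2+6\varepsilon_{\rm app}+6\varepsilon_0+6\lambda_{\max}(\Sigma_\mu)\big(C_1\varepsilon_0+C_0\rho_T\big).\tag{6}$$
*The constants depend only on the parameters in A1–A6. Specifically, $C_0$ depends only on $R_{\max},G,\omega,\nu,\lambda_0$, and one may take $C_1=C_0\log^2(2+t_*)$.*

**Proof outline.** Let $d_k$ be the mean squared distance from $\theta_k$ to $\{\theta\in B:\overline Q_\theta=\overline Q_{\theta^\star}\}$. Let $a_k$ be the part of $d_k$ in the range of $\Sigma_\mu$. The proof, in Appendix A, has three steps.

(i) *One update.* Expanding a square gives $(k+1)(d_{k+1}-d_k)\le-a_k+\text{errors}$.

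(ii) *Early times.* The kernel component is $O(\varepsilon_0\log k)$. Hence $a_k$ nearly equals $d_k$, and $kd_k$ telescopes.

(iii) *Late times.* The shape of the ball gives $a_k\ge d_k^2/(16\omega^2)$. Once the sampling error is negligible, $d_k$ cannot increase while it exceeds the approximation terms.

### 4.3 Discussion of the bound

**When step (iii) is needed.** If $\theta_k-\theta_0$ stays in the range of $\Sigma_\mu$, for example because $\Sigma_\mu$ is nonsingular, then $d_k=a_k$. Step (ii) then covers all $T$, and $C_1=C_0$ suffices. Under A1–A6 alone, $C_0$ and $C_1$ cannot both be independent of the mixing time (Appendix B.1).

**Separate trust regions.** Each agent may instead project onto its own ball of radius $\omega_i$, with $B$ in (5) the product of these balls. Since $\Sigma_\mu$ is block diagonal, Lemma 2 applies block by block. The rest of the proof is unchanged, with $\omega^2=\sum_i\omega_i^2$.

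**Hidden Markov observations.** The chain in A2 may instead be a larger one that includes $m_k$ and follows the latent rewards and kernel. In that case $\mu$ is its stationary marginal on $\mathcal Z$, $t_{\rm mix}$ is its mixing time, and $\mathcal H_k$ is its history. Only the justification of (10) changes. The TD error of $Q^\star_{\rm lat}$ now has conditional mean zero, and Lemma 1 gives the same final estimate.

## 5 Conclusion

The finite-sample bound for pre-configured IC-$Q$ follows from one inequality for the distance to a fixed convex set. In the learning argument, random durations enter only through A6, the reward bound and $\gamma^\tau\le1$. Adaptable agents, and behavior policies that change with the iterates, lie outside the theorem proved here.

## Appendix A. Proof of Theorem 1

Translate so that $\theta_0=0$. The letter $C$ denotes constants that depend only on $R_{\max},G,\omega,\nu,\lambda_0$ and may change between occurrences. Write
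$$\varepsilon=\varepsilon_0,\qquad s=\alpha_Q+\sqrt{\varepsilon_{\rm app}},\qquad b=\min\{s,1\},\qquad\beta=\varepsilon+b\sqrt\varepsilon,\qquad t_k=t_{\rm mix}(\eta_k).$$
We assume $\varepsilon\le1$ until the last step. By A1 and A3, the TD errors of $Q_\theta$ and $\overline Q_\theta$ are bounded by $C$ on $B$. In particular, $\|\theta_{k+1}-\theta_k\|\le C/(k+1)$.

### A.1 The interface gap

**Lemma 1.** *For compatible $m,o$ and admissible $c$, we have $|Q^\star_{\rm lat}(m,c)-\widehat Q^\star(o,c)|\le\alpha_Q$.*

*Proof.* Let $D<\infty$ be the supremum of the left side. Then $|\max_{c'}Q^\star_{\rm lat}(m',c')-W(m',\tau)|\le D$. By (1),
$$Q^\star_{\rm lat}-\widehat Q^\star=(R_{\rm lat}-\widehat R)+\int\gamma^\tau\big(\max_{c'}Q^\star_{\rm lat}-W\big)\,dP_{\rm lat}+\int\gamma^\tau W\,d(P_{\rm lat}-\widehat P).$$
Assumption 2 and (2) give $D\le\varepsilon_\phi+\bar\gamma D+\bar\gamma L_Q\delta_\phi$. ∎

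### A.2 The potential

Let $U$ be the orthogonal projector onto the range of $\Sigma_\mu$. Since $\mu>0$, this range is the span of all the features $g_0(z)$. Define
$$S=\{\theta\in B:U\theta=U\theta^\star\},\qquad v_k=\theta_k-\Pi_S\theta_k,\qquad u_k=Uv_k=U(\theta_k-\theta^\star),$$
and put $d_k=\mathbb E\|v_k\|^2$ and $a_k=\mathbb E\|u_k\|^2$.

**Lemma 2.** *We have $d_k\le a_k+C\varepsilon^2\log^2(k+1)$ and $d_k\le4\omega\sqrt{a_k}$.*

*Proof.* Let $w_k=(I-U)\theta_k$ and $r=(\omega^2-\|U\theta^\star\|^2)^{1/2}$. The set $S$ is the ball of radius $r$ in the kernel, translated by $U\theta^\star$. Thus
$$\|v_k\|^2=\|u_k\|^2+(\|w_k\|-r)_+^2 .$$
By A4, the kernel component of $\nabla Q_\theta$ has norm at most $\varepsilon$. The map $\Pi_B$ multiplies a vector by a scalar in $(0,1]$. Hence $\|w_{k+1}\|\le\|w_k\|+C\varepsilon/(k+1)$. Since $w_0=0$, the first bound follows.

For the second, $\theta_k\in B$ gives
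$$\|w_k\|^2-r^2\le\|U\theta^\star\|^2-\|U\theta_k\|^2\le2\omega\|u_k\|.$$
Also $(\|w_k\|-r)_+^2\le(\|w_k\|^2-r^2)_+$ and $\|u_k\|\le2\omega$. Therefore $\|v_k\|^2\le4\omega\|u_k\|$, and Jensen's inequality finishes the proof. ∎

### A.3 One update

**Lemma 3.** *For every $k\ge0$,*
$$(k+1)(d_{k+1}-d_k)\le-a_k+C\Big(\varepsilon\sqrt{a_k}+\beta^2+\frac{1+t_k}{k+1}\Big).\tag{7}$$

*Proof.* Write $\delta_k=\delta(Q_{\theta_k},\xi_k)$, $\bar\delta_k=\delta(\overline Q_{\theta_k},\xi_k)$ and $J_k=\nabla Q_{\theta_k}(z_k)$. The map $\Pi_B$ is nonexpansive and fixes $\Pi_S\theta_k$, so
$$\|v_{k+1}\|^2\le\|\theta_{k+1}-\Pi_S\theta_k\|^2\le\|v_k\|^2-2\eta_k\delta_k\langle J_k,v_k\rangle+C\eta_k^2.\tag{8}$$
Since $\langle g_0,v_k\rangle=\langle g_0,u_k\rangle$, we can split
$$\delta_k\langle J_k,v_k\rangle=\bar\delta_k\langle g_0(z_k),u_k\rangle+(\delta_k-\bar\delta_k)\langle g_0(z_k),u_k\rangle+\delta_k\langle J_k-g_0(z_k),v_k\rangle .$$

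*First term.* For $\theta\in B$, put $u=U(\theta-\theta^\star)$ and $f=\langle g_0,u\rangle=\overline Q_\theta-\overline Q_{\theta^\star}$. Define
$$F(\theta,\xi)=\delta(\overline Q_\theta,\xi)f(z)-\nu\lambda_0\|u\|^2 .$$
This function is bounded by $C$ and, by (3), is $C$-Lipschitz in $\theta$. Pointwise,
$$\delta(\overline Q_\theta,\xi)f(z)\ge\delta(\overline Q_{\theta^\star},\xi)f(z)+f(z)^2-|f(z)|\,\gamma^\tau\max_{c'}|f(o',c')| .$$
Under $\mathbb E_\mu$, the first summand has nonnegative mean by (5). The last product has mean at most $(1-\nu)\|f\|_\mu^2$, by Cauchy–Schwarz and A6. Since $\|f\|_\mu^2\ge\lambda_0\|u\|^2$ by A5, we get $\mathbb E_\mu F(\theta,\xi)\ge0$ for every $\theta\in B$.

Along the trajectory this implies
$$\mathbb E\big[\bar\delta_k\langle g_0(z_k),u_k\rangle\big]-\nu\lambda_0a_k=\mathbb EF(\theta_k,\xi_k)\ge-C\,\frac{1+t_k}{k+1}.\tag{9}$$
Indeed, if $k+1\le2t_k$, then (9) follows from $|F|\le C$. Otherwise let $j=k-t_k\ge0$. Then $\|\theta_k-\theta_j\|\le Ct_k/(k+1)$, so replacing $\theta_k$ by $\theta_j$ changes $F$ by at most $Ct_k/(k+1)$. Given $\mathcal H_j$, the vector $\theta_j$ is fixed, and the law of $\xi_k$ is within $\eta_k$ of stationarity in total variation. Hence $\mathbb EF(\theta_j,\xi_k)\ge-C\eta_k$, which proves (9).

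*Second term.* By (3) and A4, its mean absolute value is at most $2G\varepsilon\sqrt{a_k}$.

*Third term.* By (1) and A2, $\mathbb E[\delta(\widehat Q^\star,\xi_k)\mid\mathcal H_k]=0$. So (3) gives
$$\big|\mathbb E[\delta_k\mid\mathcal H_k]\big|\le2\|Q_{\theta_k}-\widehat Q^\star\|_\infty\le2(\varepsilon+G\|v_k\|+s).\tag{10}$$
As $|\delta_k|\le C$, the left side is at most $C(\varepsilon+\|v_k\|+b)$. The factor $\langle J_k-g_0(z_k),v_k\rangle$ is $\mathcal H_k$-measurable and has absolute value at most $\varepsilon\|v_k\|$. The mean of the third term is therefore bounded in absolute value by
$$C\varepsilon\,\mathbb E\big[\|v_k\|(\varepsilon+\|v_k\|+b)\big]\le C\varepsilon(\varepsilon^2+b^2+d_k)\le C(\beta^2+\varepsilon\sqrt{a_k}),$$
where the last step uses Lemma 2.

Now take expectations in (8), insert the three estimates, and use $2(k+1)\eta_k=1/(\nu\lambda_0)$. ∎

### A.4 Completing the proof

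**Early times.** Add $d_k$ to both sides of (7). Use the first bound of Lemma 2, together with $\sqrt{a_k}\le2\omega$ and $\beta^2\le4\varepsilon$:
$$(k+1)d_{k+1}-kd_k\le C\Big(\varepsilon+\varepsilon^2\log^2(k+1)+\frac{1+t_k}{k+1}\Big).$$
Since $t_k$ is nondecreasing, summing over $0\le k<n$ gives
$$d_n\le C\big(\varepsilon+\varepsilon^2\log^2n+\rho_n\big)\qquad(n\ge1).\tag{11}$$

**Late times.** Suppose $\varepsilon>0$. A finite ergodic chain satisfies $t_{\rm mix}(\eta)\le\lceil\log_2(1/\eta)\rceil\,t_*$ for $0<\eta<1$ [13, §4.5]. Hence $\rho_k\le C(1+t_*)/\sqrt k$, and so $\rho_k\le C\varepsilon^2$ for all
$$k\ge n_0:=\big\lceil(1+t_*)^2\varepsilon^{-4}\big\rceil .$$
For these $k$, bound the term $C\varepsilon\sqrt{a_k}$ in (7) by $a_k/2+C\varepsilon^2$, and apply the second bound of Lemma 2:
$$(k+1)(d_{k+1}-d_k)\le-\frac{d_k^2}{32\omega^2}+C\beta^2 .$$
If $d_{k+1}>d_k$, this forces $d_k\le C\beta$, and then $d_{k+1}\le C\beta$ because $\beta\le2$. Thus $d_T\le\max\{d_{n_0},C\beta\}$ for every $T\ge n_0$.

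Apply (11) at $n=\min\{T,n_0\}$, and note that $\varepsilon\log^2n_0\le C\log^2(2+t_*)$. For every $T\ge1$ we obtain
$$d_T\le C\big(\rho_T+s\sqrt\varepsilon+\varepsilon\log^2(2+t_*)\big).\tag{12}$$
When $\varepsilon=0$, this is already (11).

**From parameters to values.** Let $X=\|Q_{\theta_T}-\overline Q_{\theta^\star}\|_\mu$. Since $X\le\varepsilon+G\|v_T\|$, the bound (12) also holds for $\mathbb EX^2$. This bound on $\mathbb EX^2$ remains true for $\varepsilon>1$, because A3 gives $X\le C$.

By Lemma 1, $\|Q_{\theta_T}-Q^\star_{\rm lat}\|_\mu\le s+X$. Use $(s+X)^2\le\frac54s^2+5X^2$ and $5Cs\sqrt\varepsilon\le\frac14s^2+25C^2\varepsilon$ to get
$$\mathbb E\|Q_{\theta_T}-Q^\star_{\rm lat}\|_\mu^2\le\tfrac32s^2+C\big(\rho_T+\varepsilon_0\log^2(2+t_*)\big).$$
Finally,
$$2\alpha_Q^2+6\varepsilon_{\rm app}-\tfrac32s^2=\tfrac12\big(\alpha_Q-3\sqrt{\varepsilon_{\rm app}}\big)^2\ge0,$$
and $\lambda_{\max}(\Sigma_\mu)\ge\lambda_0$. So (6) holds with $C_0=C/\lambda_0$. ∎

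## Appendix B. Two examples

These examples explain the form of the statement. The proof does not use them.

### B.1 The constants must depend on mixing

Take exact observations, one successor, $\gamma=0$, $\tau\equiv1$ and $\mathcal Z=\{1,2,3\}$. The rewards are $h,h,1$ for a small $h>0$. The chain starts at $1$. With probability $p$ it resamples uniformly, and otherwise it follows $1\to2$, $2\to1$, $3\to3$. Thus $\mu$ is uniform, and $t_{\rm mix}(\eta)\le\lceil p^{-1}\log(1/\eta)\rceil$ for $\eta<1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\theta=(x,y,w)$ in the unit ball about $\theta_0=0$, set
$$Q_\theta(1)=h^2\chi(x/h)\,w,\qquad Q_\theta(2)=x,\qquad Q_\theta(3)=y .$$
The hypotheses hold with $\lambda_0=1/3$, $\nu=3/4$, $G=1$, $\varepsilon_0=O(h)$ and $\alpha_Q=0$. The point $\theta^\star=(h,1,0)/\sqrt{1+h^2}$ satisfies (5), with $\varepsilon_{\rm app}=h^2$. The step sizes are $\eta_k=2/(k+1)$.

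Without resampling, $\theta_2=(h,0,0)$, and each later visit to state $1$ adds $\eta_kh^3(1-hw_k)$ to $w$. So $w$ first reaches $1/2$ at a deterministic time $n$ with $\log n=O(h^{-3})$. Choose $p=1/n$, so that this history has probability at least $1/4$. For $T=\lceil nh^{-7}\rceil$,
$$\rho_T=O(h),\qquad \sum_{n\le k<T}\eta_k=O(\log(1/h)).$$

Condition on this history. For $n\le k\le T$ we have $0\le y_k\le1$. We also have $|x_k|\le2h$, since state $2$ moves $x$ toward $h$ and state $1$ moves it by $O(h^2\eta_k)$. Let $\tilde\theta$ be the next iterate before projection. Its last coordinate is at least $w_k>0$, and we claim that
$$\|\tilde\theta\|^2\le1+O\big(\eta_k(h+w_k^2)\big).$$
In states $1$ and $2$, the step has length $O(h\eta_k)$. In state $3$, we have $\|\tilde\theta\|^2\le1+2\eta_k(1-y_k)$, and $\|\tilde\theta\|>1$ forces $(1-y_k)/2\le1-\tilde y^2<x_k^2+w_k^2$. This proves the claim.

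It follows that $w_{k+1}^{-2}\le(1+O(h\eta_k))\,w_k^{-2}+O(\eta_k)$, so $w_T^{-2}=O(\log(1/h))$. Since $1-y_T\ge w_T^2/2$, the left side of (6) is at least a constant times $\log^{-2}(1/h)$. The right side is $O((1+C_0+C_1)h)$. Hence $C_0+C_1$ must be unbounded as $h\to0$, although $R_{\max},G,\omega,\nu,\lambda_0$ and $\mu$ stay fixed.

### B.2 The Lipschitz constant must include the discount

Fix $\gamma\in(0,1)$, and take one observation, one successor and unit option rewards. There are two latent states, redrawn uniformly and independently at each handoff. Let $p=\gamma^j$ with $j$ large. The duration is $j$, except that from the first latent state it is $1$ with probability $p$.

Then $\varepsilon_\phi=0$, $\delta_\phi=p/2$ in total variation, and $\bar\gamma\le2p$. The function $\widehat Q^\star$ is a constant that stays bounded as $j\to\infty$, while the two latent values differ by at least $p(\gamma-p)$. Taking $L_Q$ to be the span or the supremum norm of $\widehat Q^\star$ would give $\alpha_Q=O(p^2)$. The pointwise bound of Lemma 1 would then fail.
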